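\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tau}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Exact Second Order Regret Constant for Translation and Scale Invariant Prediction with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regret bounds of the form $c\sqrt{V_T}+O(D_T)$, where $V_T$ is the cumulative variance of the losses under the forecaster's own probabilities and $D_T$ is the largest loss range. For every $N$, we find the smallest constant $c=c_N$ that can be guaranteed against every competition class of $N$ strategies. It is given by an ordinary differential equation, it is always below the constant $2\sqrt{\log N}$ of AdaHedge, and it satisfies $c_N^2=4\log(N/2)+o(1)$. We attain it with a translation and scale invariant algorithm, and we prove that no forecaster does better. We also determine, up to an additive logarithm, which comparator dependent constants are attainable. Finally, we give a recursive algorithm for generic competition classes. It adapts to the unknown complexity of the competing strategy, with a second order bound that has no iterated logarithm.
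\end{abstract}

\section{Introduction}\label{sec:intro}
Prediction with expert advice is a basic model of sequential decision making, with uses in learning theory, game theory and signal processing \cite{cesabook}. In each round, a forecaster assigns probabilities to $M$ experts and then observes their losses, which may be adversarial. Its performance is measured by the regret, i.e., the excess of its expected cumulative loss over that of an expert selection strategy from a competition class. Since the origin and the unit of the losses are usually arbitrary, we want both the algorithm and its guarantee to respect translations and scalings.

Against $N$ fixed experts, exponential weighting \cite{littlestone,vovk,freund1997} gives bounds in terms of the number of rounds or the sum of the losses. Cesa-Bianchi, Mansour and Stoltz \cite{cesa2007} introduced second order bounds, with leading term $4\sqrt{V_T\log N}$. The factor $4$ was lowered to about $2.63$ in \cite{gerchinovitz}, and then to $2$ by AdaHedge \cite{derooij}, whose regret for losses in $[0,1]$ is at most $2\sqrt{V_T\log N}+\frac43\log N+2$. To our knowledge, this is the best constant so far. Gokcesu and Gokcesu \cite{gokcesu} extended such bounds to generic competition classes, and obtained $2.4\sqrt{W_TV_T}+W_TD_T$ when a bound $W_T$ on the complexity of the class is given. In the other direction, the classical minimax bound \cite{cesabook} and $V_T\le T/4$ only show that the factor is asymptotically at least $\sqrt2$. When regret is measured against $\sqrt T$ instead of $\sqrt{V_T}$, the exact anytime constant for two experts was found in \cite{harvey}.

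A second issue is the need to know the complexity. Freund \cite{freund2016} asked for a variance bound that adapts to it, and Marinov and Zimmert \cite{marinov} showed that this is impossible for $V_T$ (a direct construction by H. Luo is also reported in \cite{normalhedge}). Adaptation is possible with other second order quantities, such as curvature weighted variances \cite{normalhedge,luo} or the sum $U_T$ of squared excess losses used by Squint \cite{squint,mhammedi}. These bounds pay an additional logarithm or iterated logarithm, which \cite{orabona} removes from the data independent form of the Squint bound. For fixed experts, \cite{moulin} obtains $O(\sqrt{(V_T+U_T)\log(NT)})$ without a range term.

Our main result settles the first issue for every $N$. We give an invariant algorithm whose leading constant $c_N$ is smaller than all the constants above (Theorem \ref{thm:upper} and Corollary \ref{cor:main}), and we prove that $c_N$ is optimal (Theorem \ref{thm:lower}). The gain over AdaHedge in the squared constant tends to $4\log2$. In particular, the true asymptotic factor is $2$ and not $\sqrt2$. For the second issue, we sharpen the impossibility result into a description of the attainable trade-offs (Theorem \ref{thm:profile}). We then show, in the full generality of \cite{gokcesu}, that an unknown complexity can be charged to $U_T$ with no iterated logarithm (Theorem \ref{thm:recursive}).

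Section \ref{sec:problem} states the problem and Section \ref{sec:method} constructs the algorithms. Section \ref{sec:regret} contains the upper and lower bounds. Section \ref{sec:example} applies them to two classes, and Section \ref{sec:conc} concludes. The longer proofs are collected in the appendices.

\section{Problem Description}\label{sec:problem}
At round $t$, the forecaster chooses a probability vector $p_t=[p_{t,1},\ldots,p_{t,M}]$ as a function of the past losses, and then observes $l_t\in\mathbb R^M$. We define
\begin{align}
r_{t,m}\triangleq\ip{p_t}{l_t}-l_{t,m},\qquad v_t\triangleq\sum_mp_{t,m}r_{t,m}^2,\qquad d_t\triangleq\max_ml_{t,m}-\min_ml_{t,m},
\end{align}
together with $V_T\triangleq\sum_{t\le T}v_t$ and $D_T\triangleq\max_{t\le T}d_t$, where $V_0=D_0=0$.

We describe the competition as in \cite{gokcesu}. At time $t$, there is a finite set $\Omega_t$ of equivalence classes, and the class $\lambda_t\in\Omega_t$ selects the expert $\lambda_t(1)$. The set $\Omega_0$ has one element, and the transition weights $\Tau(\cdot|\lambda_{t-1})$ form a probability vector on $\Omega_t$. A strategy is a sequence $\Lambda_T=(\lambda_1,\ldots,\lambda_T)$ with positive weight $\Tau(\Lambda_T)\triangleq\prod_{t\le T}\Tau(\lambda_t|\lambda_{t-1})$. Its complexity, our expected regret against it, and its squared excess losses are
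\begin{align}
K(\Lambda_T)\triangleq-\log\Tau(\Lambda_T),\qquad R_T(\Lambda)\triangleq\sum_{t=1}^Tr_{t,\lambda_t(1)},\qquad U_T(\Lambda)\triangleq\sum_{t=1}^Tr_{t,\lambda_t(1)}^2.
\end{align}
For a distribution $u$ over strategies, we write $R_T(u)\triangleq\E_{\Lambda\sim u}R_T(\Lambda)$. Logarithms are natural, and $\KL$ is the relative entropy.

For a parameter $\gamma>0$, the main result of \cite[Theorem 2]{gokcesu} is
\begin{align}
R_T(\Lambda)\le\frac{W}{\gamma}\sqrt{V_T+\gamma^2D_T^2}+2(e-2)\gamma\sqrt{V_T},\qquad W=1+\log\max_{t\le T}|\Omega_{t-1}|+K(\Lambda_T).\label{eq:source}
\end{align}
Tuning $\gamma$ for $W\le W_T$ gives the bound quoted in Section \ref{sec:intro}. Our goal is to make the coefficient of $\sqrt{V_T}$ as small as possible.

\section{Methodology}\label{sec:method}
Both of our algorithms measure the scale of the losses by
\begin{align}
B_t\triangleq\sqrt{V_t}+D_t/2.
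\end{align}

We first compete against the strategies of complexity at most $\log N$, for a real number $N\ge2$. These strategies form a tree under the prefix order. The tree has at most $N$ maximal branches, because incomparable sequences have total weight at most one. We prolong the finite branches arbitrarily. Thus, it suffices to compete against a finite set $\mathcal S$ of infinite sequences, equipped with a prior $\pi$ such that $\pi(\Lambda)\ge1/N$ for all $\Lambda\in\mathcal S$, e.g., the uniform prior. We assume $|\mathcal S|\ge2$, since otherwise there is nothing to learn.

Exponential weighting leads to the coefficient $\gamma+K/\gamma$ at complexity $K$. We replace this line with a concave curve below it. For $\gamma>0$, let $g_\gamma$ be the solution on $[1/N,1]$ of
\begin{align}
g''(\tau)=\frac1{\tau(1-\tau)g(\tau)},\qquad g(1/N)=\gamma,\qquad g'(1/N)=0,\label{eq:ode}
\end{align}
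with $g_\gamma(1)$ defined by continuity. The constant in our main result is
\begin{align}
c_N\triangleq\min_{\gamma>0}g_\gamma(1),\label{eq:cN}
\end{align}
and $\gamma_N$ denotes a minimizer. The binary relative entropy
\begin{align}
k(\tau)\triangleq\tau\log(N\tau)+(1-\tau)\log\frac{1-\tau}{1-1/N}
\end{align}
increases from $0$ to $\log N$ on $[1/N,1]$. We define the curve $F$ on $[0,\log N]$ and a constant $\mu$ by
\begin{align}
F(k(\tau))\triangleq g_\gamma(\tau),\qquad\mu\triangleq\frac13+\frac{2+\log N}{2\gamma^2}.
\end{align}
Lemmas \ref{lem:F} and \ref{lem:cN} show that these objects are well defined.

\begin{algorithm}[!t]
\caption{Exponential weighting with the optimal constant}\label{alg:exact}
\begin{algorithmic}[1]
\STATE Set $q_1=\pi$
\FOR{$t=1,2,\ldots$}
\STATE Play $p_{t,m}=\sum_{\Lambda:\lambda_t(1)=m}q_t(\Lambda)$ and observe $l_t$
\STATE If $D_t=0$, set $q_{t+1}=\pi$. Otherwise, find $\beta>0$ and $q_{t+1}$ such that
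$$q_{t+1}(\Lambda)\propto\pi(\Lambda)e^{R_t(\Lambda)/\beta},\qquad\beta=B_tF'\big(\KL(q_{t+1}\|\pi)\big)+\mu D_t$$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The resulting method is Algorithm \ref{alg:exact}. Its equation for the temperature $\beta$ has a solution, since the right side is continuous in $\beta$ and lies in $[\mu D_t,\mu D_t+B_t/\gamma]$. Appendix \ref{app:upper} shows that the solution is unique. Each trial value of $\beta$ costs $O(N)$ operations and one evaluation of $F'$. The algorithm follows the regularized leader with a function of the entropy as regularizer. Such regularizers, and their implicit learning rates, appear in \cite{bilodeau}. The new element is the choice \eqref{eq:ode}, which makes the learning rate $1/\beta$ grow as the weights concentrate.

Next, we allow all strategies, of any complexity, and keep weights only on the equivalence classes. Let $\pi_t$ be the marginal of $\lambda_t$ under $\Tau$, and let $d_*$ be the first nonzero range. We set
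\begin{align}
\beta_t\triangleq\frac{B_t}\gamma+\frac{D_t}3,\qquad\mathcal A_t\triangleq\{2^jd_*:j\in\mathbb Z\}\cap(D_t,\beta_t],\qquad\bar r_t\triangleq\frac{D_{t-1}}{D_t}r_t,
\end{align}
with $\mathcal A_t=\emptyset$ and $\bar r_t=0$ when $D_t=0$. Algorithm \ref{alg:recursive} keeps several layers of weights on $\Omega_t$. The base layer $w^0$ has the growing temperature $\beta_t$, and each $b\in\mathcal A_t$ has a layer $w^b$ with the fixed temperature $b$. To \emph{normalize} is to multiply each layer by $e^{-\delta/b}$, where $b$ is its current temperature and $\delta$ is the unique real number that makes the total weight equal to one.

\begin{algorithm}[!t]
\caption{Recursive algorithm for generic competition classes}\label{alg:recursive}
\begin{algorithmic}[1]
\STATE Set $w^0=\pi_1$
\FOR{$t=1,2,\ldots$}
\STATE Play $p_{t,m}=\sum_{\lambda(1)=m}\big(w^0(\lambda)+\sum_{b\in\mathcal A_{t-1}}w^b(\lambda)\big)$ and observe $l_t$
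\IF{$D_{t-1}>0$}
\STATE Multiply $w^0(\lambda)$ by $e^{\bar r_{t,\lambda(1)}/\beta_{t-1}}$ and each $w^b(\lambda)$ by $1+\bar r_{t,\lambda(1)}/b$, then normalize
\ENDIF
\IF{$D_t>0$}
\STATE For $b\ge\beta_{t-1}$, $b>0$, write $z^b=(\beta_{t-1}/b)w^0+(1-\beta_{t-1}/b)\pi_t$
\STATE Create $w^b=z^b/2$ for $b\in\mathcal A_t\setminus\mathcal A_{t-1}$, and delete $w^b$ for $b\in\mathcal A_{t-1}\setminus\mathcal A_t$
\STATE Set $w^0=z^{\beta_t}$, raise its temperature to $\beta_t$, then normalize
\ENDIF
\STATE Replace each layer $w$ by $\sum_{\lambda\in\Omega_t}\Tau(\cdot|\lambda)w(\lambda)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $V_t\le tD_t^2/4$, there are $O(\log(2+t/\gamma^2))$ layers, each as costly as the algorithm of \cite{gokcesu}. The individual operations are known. The clipping $\bar r_t$ is from \cite{cutkosky}, the linear update from \cite{cesa2007}, the mixture of learning rates from \cite{squint}, the normalization from \cite{bubeck,chen}, and the mixing with the prior from \cite{orseau}. We combine them so that new layers start as copies of the base layer. Both algorithms use the losses only through $r_t$, and all temperatures scale with the losses. Hence, their probabilities do not change under $l_{t,m}\mapsto al_{t,m}+a_t$ with $a>0$.

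\section{Regret Analysis}\label{sec:regret}
We fix some notation, then establish the lemmas behind the upper and lower bounds, and finally state the results.

\subsection{Notation and Definitions}
\begin{enumerate}
\item $\Gamma(q)\triangleq F(\KL(q\|\pi))$.
\item $\sigma\ge0$ is defined on $[0,\log N)$ by $\sigma^2(k(\tau))\triangleq\tau(1-\tau)k'(\tau)^2$. Here, $k'(\tau)=\log\frac{(N-1)\tau}{1-\tau}$ and $k''(\tau)=\frac1{\tau(1-\tau)}$.
\item $\bar v_t\triangleq\sum_mp_{t,m}\bar r_{t,m}^2$.
\item A \emph{segment} from a distribution $q$ to a distribution $u$ is $q_s\triangleq(1-s)q+su$, $s\in[0,1]$, where $q+u$ has full support.
\item $I(s)\triangleq\sum_i(u_i-q_i)^2/q_{s,i}$ is the Fisher information along the segment.
\item For $M=N$ fixed experts, a function $c(u)\in[0,\infty)$ on the simplex is \emph{attainable} if there are a forecaster and a constant $C\ge0$ such that $R_T(u)\le c(u)\sqrt{V_T}+C$ for all $u$, all $T$ and all losses in $[0,1]$.
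\end{enumerate}
Coordinatewise calculation gives, on every segment,
\begin{align}
\int_0^1(1-s)I(s)\,ds=\KL(u\|q),\qquad s(1-s)I(s)=1-\sum_i\frac{u_iq_i}{q_{s,i}}\le1.\label{eq:fisher}
\end{align}
Moreover, $(1-s)I(s)$ is nonincreasing, because $q_s/(1-s)$ is nondecreasing. We also use two standard consequences of the power series. For $|y|\le D$,
\begin{align}
b(e^{y/b}-1)&\le y+\frac{y^2}{2(b-D/3)}\qquad\text{if }b>D/3,\label{eq:exp}\\
b\log(1+y/b)&\ge y-\frac{y^2}{2(b-D)}\qquad\text{if }b>D.\label{eq:log}
\end{align}

\subsection{Useful Lemmas}
We begin by rewriting \eqref{eq:ode} in terms of $F$.
\begin{lemma}\label{lem:F}
The solution $g_\gamma$ exists on $[1/N,1]$. The function $F$ is concave, continuously differentiable, and satisfies $1/F\le F'\le1/\gamma$. We have $F(K)<\gamma+K/\gamma$ for $K>0$, and
$$F'+\sigma^2F''=1/F\qquad\text{on }(0,\log N).$$
\end{lemma}
\begin{proof}
As long as $g=g_\gamma$ exists, it is convex and strictly increasing, so $g''\le k''/\gamma$. Thus, it exists on $[1/N,1)$ and is bounded by $\gamma+k/\gamma$. The derivative
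$$F'(k(\tau))=\frac{g'(\tau)}{k'(\tau)}=\frac{\int_{1/N}^\tau k''/g}{\int_{1/N}^\tau k''}$$
is a running average of the strictly decreasing function $1/g$. Hence, it decreases, lies strictly between $1/g(\tau)$ and $1/\gamma$, and has limits at both ends. The identity follows on dividing $g''=F'k''+F''k'^2$ by $k''$.
\end{proof}

Since $F$ is concave, $\Gamma$ loses curvature in the direction in which the relative entropy changes. The next lemma shows that the worst case is a single heavy strategy. For the uniform prior, the same distribution is extremal for related quantities in \cite{sakai}. Our proof uses the classical sign change method \cite{karlin}.
\begin{lemma}\label{lem:var}
If $q$ has full support and $K=\KL(q\|\pi)$, then
$$\Var_q\big(\log(q/\pi)\big)\le\sigma^2(K)\le\big(1+\tfrac12\log N\big)^2.$$
\end{lemma}
\begin{proof}
See Appendix \ref{app:var}.
\end{proof}

As a result, the scalar equation \eqref{eq:ode} controls $\Gamma$ in every direction.
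\begin{lemma}\label{lem:curv}
Let $q$ have full support, let $u$ be any distribution, and put $z=\sqrt{\KL(u\|q)}$. Then,
\begin{align}
\Gamma(u)-\Gamma(q)-\ip{\nabla\Gamma(q)}{u-q}&\ge\frac{z^2}{\max\{\Gamma(u),\Gamma(q)\}},\label{eq:breg}\\
|\Gamma(u)-\Gamma(q)|&\le(2+\log N)z/\gamma.\label{eq:lip}
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app:curv}.
\end{proof}

The following lemma deals with the unknown range.
\begin{lemma}\label{lem:clip}
For all $t$ and $m$, we have $|\bar r_{t,m}|\le D_{t-1}$ and $r_{t,m}-\bar r_{t,m}\le D_t-D_{t-1}$. Moreover,
$$\bar v_t\le D_{t-1}^2/4,\qquad\bar v_t\le2B_{t-1}\big(\sqrt{V_t}-\sqrt{V_{t-1}}\big).$$
\end{lemma}
\begin{proof}
The first three claims follow from $|r_{t,m}|\le D_t$ and $v_t\le D_t^2/4$. For the last, write $\bar v_t$ as the product of $\sqrt{V_{t-1}+\bar v_t}+\sqrt{V_{t-1}}\le2B_{t-1}$ and $\sqrt{V_{t-1}+\bar v_t}-\sqrt{V_{t-1}}$, and use $\bar v_t\le v_t$.
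\end{proof}

The proof of Lemma \ref{lem:curv} shows that the second derivative of $\Gamma$ along a segment is at least $I/\Gamma$. The key to our lower bounds is that every forecaster gives rise to a function with this same property.
\begin{lemma}\label{lem:converse}
Let $c(\cdot)$ be attainable. Then, there is a convex, lower semicontinuous function $H$ on the simplex with $0\le H\le c$ and the following property. For every segment and every $\delta>0$, the function $\phi(s)=H(q_s)+\delta$ is continuous on $[0,1]$, and its right derivative satisfies
\begin{align}
\phi'(s_2)-\phi'(s_1)\ge\int_{s_1}^{s_2}\frac{I(s)}{\phi(s)}\,ds\qquad\text{for }0<s_1<s_2<1.\label{eq:converse}
\end{align}
If $c$ is constant, then $H$ is invariant under permutations of the experts.
\end{lemma}
\begin{proof}
See Appendix \ref{app:converse}.
\end{proof}

Lastly, we estimate the constant.
\begin{lemma}\label{lem:cN}
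The minimum in \eqref{eq:cN} is attained, and $4\log(N/4)\le c_N^2<4\log N$. As $N\to\infty$,
$$c_N^2=4\log(N/2)+o(1),\qquad\gamma_N^2=(1+o(1))\log N.$$
\end{lemma}
\begin{proof}
See Appendix \ref{app:cN}.
\end{proof}

\subsection{Performance Results}
Lemmas \ref{lem:curv} and \ref{lem:clip} give the guarantee of our first algorithm.
\begin{theorem}\label{thm:upper}
For every $\gamma>0$, every $T$, all real losses and every distribution $u$ on $\mathcal S$, Algorithm \ref{alg:exact} satisfies
$$R_T(u)\le F(K)\sqrt{V_T}+\big(\mu K+\tfrac12F(K)+1\big)D_T,\qquad K=\KL(u\|\pi).$$
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\begin{corollary}\label{cor:main}
With $\gamma=\gamma_N$, every strategy with $K(\Lambda_T)\le\log N$ satisfies
$$R_T(\Lambda)\le c_N\sqrt{V_T}+C_ND_T,$$
where $C_N=\mu\log N+c_N/2+1=(5/6+o(1))\log N$.
\end{corollary}
\begin{proof}
Take a point mass in Theorem \ref{thm:upper}, and use $F(K)\le F(\log N)=c_N$ and Lemma \ref{lem:cN}.
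\end{proof}

The coefficient $c_N$ cannot be lowered, even if the range is known and the additive term is arbitrarily large.
\begin{theorem}\label{thm:lower}
Consider $N\ge2$ fixed experts. Suppose that a forecaster and constants $c,C\ge0$ satisfy
$$\max_mR_T(m)\le c\sqrt{V_T}+C$$
for all $T$ and all losses in $[0,1]$. Then, $c\ge c_N$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{remark}
The conclusion also holds with a remainder $o(\sqrt{V_T})$, which is absorbed by an arbitrarily small increase of $c$. Thus, $c_N$ is the exact constant for the hardest class of $N$ strategies. A particular class may be easier, and we do not claim that $C_N$ is optimal.
\end{remark}

We may also want smaller regret against some comparators than against others, as studied for bounds in terms of $T$ in \cite{koolen}. By Theorem \ref{thm:upper} (run with $1/\min_m\pi_m$ in place of $N$) and Lemma \ref{lem:F}, the function $\gamma+\KL(u\|\pi)/\gamma$ is attainable for every $\gamma>0$ and every $\pi$ with full support. Up to an additive logarithm, nothing else is.
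\begin{theorem}\label{thm:profile}
If $c(\cdot)$ is attainable, then there are a prior $\pi$ with full support and a number $\gamma\ge1$ such that, for all $u$,
$$\gamma+\frac{\KL(u\|\pi)}\gamma\le\tilde c(u)\triangleq c(u)+1+\log(1+c(u)).$$
\end{theorem}
\begin{proof}
See Appendix \ref{app:profile}.
\end{proof}

\begin{remark}
Let $e_m$ be the point mass on an expert with $\pi_m\le1/N$. Then, $\tilde c(u)\,\tilde c(e_m)\ge\log N$ for every $u$. Hence, a bounded coefficient against the average of the experts forces a coefficient of order $\log N$ against the best one. This recovers the negative answer of \cite{marinov} for bounds of this form, and shows that a parameter like $\gamma$ in \eqref{eq:source} is unavoidable.
\end{remark}

Our recursive algorithm follows this trade-off, and it simultaneously has a second bound for which no tuning is needed.
\begin{theorem}\label{thm:recursive}
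For all transition weights, every $\gamma>0$, every $T$, all real losses and every strategy with $K=K(\Lambda_T)$, Algorithm \ref{alg:recursive} satisfies
$$R_T(\Lambda)\le\gamma\sqrt{V_T}+D_T+\min\Big\{(K+1)\beta_T,\ 2\beta_T+2\sqrt{KU_T(\Lambda)}+2KD_T\Big\}.$$
\end{theorem}
\begin{proof}
See Appendix \ref{app:recursive}.
\end{proof}

The first term of the minimum gives $\sqrt{V_T}$ the coefficient $\gamma+(K+1)/\gamma$. For every $\gamma$ and every strategy, this is below the coefficient $2(e-2)\gamma+W/\gamma$ in \eqref{eq:source}. The second term gives the following.
\begin{corollary}\label{cor:free}
With $\gamma=1$, simultaneously for all strategies,
$$R_T(\Lambda)\le2\sqrt{K(\Lambda_T)U_T(\Lambda)}+3\sqrt{V_T}+\big(2K(\Lambda_T)+3\big)D_T.$$
\end{corollary}
\begin{proof}
In this case, $\beta_T=\sqrt{V_T}+5D_T/6$.
\end{proof}

\begin{remark}
Corollary \ref{cor:free} has neither the $\log\log T$ of \cite{squint,mhammedi} nor the $\log T$ of \cite{moulin}. It does not dominate those bounds on every sequence, since the former have no $\sqrt{V_T}$ term and the latter has no range term. Trading such logarithms for an additive square root is familiar from unconstrained online learning \cite{zhang}.
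\end{remark}

\section{Example Application}\label{sec:example}
We first revisit the example of \cite{gokcesu}, where a strategy starts at some expert and advances by a fixed step modulo $M$ in every round. There are $M^2$ such strategies, and the leading term obtained there is $2.4\sqrt{(1+2\log M)V_T}$. Corollary \ref{cor:main} replaces it with $c_{M^2}\sqrt{V_T}$, where
$$c_{M^2}<2\sqrt{2\log M},\qquad c_{M^2}=2\sqrt{2\log M-\log2+o(1)}.$$

Next, we consider switching strategies \cite{herbster} with an unknown number of switches. Let $\Omega_t=\{1,\ldots,M\}$, with a uniform first choice. At time $t\ge2$, we stay with weight $1-1/t$ and divide the remaining weight equally among the other experts. Since $\prod_{t=2}^T(1-1/t)=1/T$, a strategy with $S$ switches has $K\le(S+1)\log(MT)$. Hence, Corollary \ref{cor:free} gives
$$R_T(\Lambda)\le2\sqrt{(S+1)U_T(\Lambda)\log(MT)}+3\sqrt{V_T}+\big(2(S+1)\log(MT)+3\big)D_T$$
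for all $S$ and $T$ at once, using $O(M\log T)$ weights.

\section{Conclusion}\label{sec:conc}
We have determined the optimal coefficient of $\sqrt{V_T}$ for every number of competing strategies, and attained it with a translation and scale invariant algorithm. The upper and lower bounds meet because both reduce to the same curvature condition on the simplex. This condition also limits the trade-offs between comparators. For generic competition classes, a recursive algorithm nearly attains these trade-offs, and it adapts to an unknown complexity through the squared excess losses.

\appendices

\section{Proof of Lemma \ref{lem:var}}\label{app:var}
Since $q/\pi<N$, we have $K=k(\tau)$ for some $\tau\in[1/N,1)$. Let $X=q(\Lambda)/\pi(\Lambda)$ with $\Lambda\sim\pi$. Let $Y$ equal $N\tau$ with probability $1/N$, and $y_0=(1-\tau)/(1-1/N)\le1$ otherwise. Then,
$$\E X=\E Y=1,\qquad\E X\log X=\E Y\log Y=K.$$
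Put $h(x)=\E(Y-x)_+-\E(X-x)_+$. This continuous function has compact support in $(0,\infty)$. By Taylor's formula, $\E f(Y)-\E f(X)=\int f''h$ for every smooth $f$ on $(0,\infty)$.

For $x\le y_0$, we have $\E(Y-x)_+=1-x\le\E(X-x)_+$, so $h(x)\le0$. For $y_0<x<\max X$, the right derivative is
$$h'(x)=\Pr(X>x)-\Pr(Y>x)\ge1/N-1/N=0,$$
because every atom of $\pi$ has mass at least $1/N$. For $x\ge\max X$, we have $h(x)\ge0$. Hence, there is an $x_0>0$ such that $h\le0$ to its left and $h\ge0$ to its right.

The choice $f(x)=x\log x$ gives $\int h(x)/x\,dx=0$. The choice $f(x)=x\log^2x$ then gives
$$\E Y\log^2Y-\E X\log^2X=2\int\frac{1+\log x}xh(x)\,dx=2\int\frac{\log(x/x_0)}xh(x)\,dx\ge0.$$
Since $\E X\log^2X-K^2=\Var_q(\log(q/\pi))$ and $\E Y\log^2Y-K^2=\sigma^2(K)$, the first inequality follows. For the second, put $y=\log\frac\tau{1-\tau}$. Then,
$$\sigma(K)=\frac{\log(N-1)+y}{2\cosh(y/2)}\le\frac12\log N+1.$$

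\section{Proof of Lemma \ref{lem:curv}}\label{app:curv}
Assume $u\ne q$, and let $K(s)=\KL(q_s\|\pi)$ along the segment from $q$ to $u$. For $s<1$, we have $K''=I$ and
$$K'(s)=\sum_i(u_i-q_i)\Big(\log\frac{q_{s,i}}{\pi_i}-K(s)\Big).$$
The Cauchy--Schwarz inequality and Lemma \ref{lem:var} give $K'^2\le I\sigma^2(K)$. Since $F''\le0$, Lemma \ref{lem:F} yields
$$\frac{d^2}{ds^2}\Gamma(q_s)=F'I+F''K'^2\ge I\,(F'+\sigma^2F'')=\frac{I(s)}{\Gamma(q_s)}.$$
This holds except where $q_s=\pi$. That happens for at most one $s$, and the first derivative is continuous there. Thus, $\Gamma(q_s)$ is convex, and so it is at most $\max\{\Gamma(u),\Gamma(q)\}$. Taylor's formula with integral remainder and \eqref{eq:fisher} prove \eqref{eq:breg}.

Next, $|\frac d{ds}\Gamma(q_s)|\le(1+\frac12\log N)\sqrt{I(s)}/\gamma$. The function $\sqrt{(1-s)I(s)}$ is nonincreasing and $(1-s)^{-1/2}$ is increasing. Hence, Chebyshev's integral inequality, Jensen's inequality and \eqref{eq:fisher} give
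$$\int_0^1\sqrt{I(s)}\,ds\le\int_0^1\sqrt{(1-s)I(s)}\,ds\int_0^1\frac{ds}{\sqrt{1-s}}\le2z,$$
which proves \eqref{eq:lip}.

\section{Proof of Lemma \ref{lem:converse}}\label{app:converse}
\emph{Step 1: the winning positions.} We say that a forecaster wins from $(x,V)\in\mathbb R^N\times[0,\infty)$ if
$$\ip ux+R_T(u)\le c(u)\sqrt{V+V_T}$$
for all $u$, all $T\ge0$ and all losses in $[0,1]$. Let $\mathcal W$ be the set of positions from which some forecaster wins. It has the following properties.
\begin{enumerate}
\item It contains $(-C\mathbf 1,0)$, and it is preserved by increasing $V$. Taking $T=0$ shows that its elements satisfy $\ip ux\le c(u)\sqrt V$.
\item It is convex. Indeed, run two winning forecasters and play a fixed convex combination of their probabilities. The regret is linear in the probabilities, the variance is concave in them, and the square root is concave and increasing.
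\item It is closed. The forecasters form a product of simplices indexed by the finite loss sequences, which is compact by Tychonoff's theorem. Each winning inequality is a closed condition on the position and the forecaster, and projection along a compact factor preserves closedness.
\item If $(x,V)\in\mathcal W$ and $a\ge1$, then $(ax,a^2V)\in\mathcal W$. For this, feed $l_t/a$ to the winning forecaster.
\item If a forecaster wins from $(x,V)$, then $(x+r_1,V+v_1)\in\mathcal W$ for every $l_1\in[0,1]^N$, since its continuation wins from there.
\end{enumerate}
Define
$$G(p,V)=\sup\{\ip px:(x,V)\in\mathcal W\}\in\big[-C,\ c(p)\sqrt V\big].$$
This function is convex and lower semicontinuous in $p$, and concave and nondecreasing in $V$. By property 4, $H_n(p)=G(p,n^2)/n$ is nondecreasing in the real parameter $n>0$. Its limit $H$ as $n\to\infty$ is therefore convex and lower semicontinuous, with $0\le H\le c$. If $c$ is constant, then $\mathcal W$ and $H$ are permutation invariant.

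A finite, convex and lower semicontinuous function on $[0,1]$ is continuous. Hence, $H_n$ and $H$ are continuous on each segment, and $H_n\to H$ uniformly there by Dini's theorem.

\emph{Step 2: one round.} Fix a segment with direction $w=u-q$, a point $p=q_s$ with $0<s<1$, and $V>0$. The vector $p$ has full support, and the coordinates of $x$ are bounded above by property 1. So, by property 3, the supremum defining $G(p,V)$ is attained at some $x$.

Let $p'$ be the first move of a forecaster that wins from $(x,V)$. We claim that $p'=p$. For small $\epsilon>0$, the loss $\frac12\mathbf 1+\epsilon(p'-p)$ gives $\ip p{r_1}=\epsilon\|p'-p\|_2^2$ and $v_1\le\epsilon^2$. By property 5,
$$G(p,V+\epsilon^2)\ge G(p,V)+\epsilon\|p'-p\|_2^2.$$
The concave function $G(p,\cdot)$ has a finite right derivative at $V>0$, so letting $\epsilon\to0$ proves the claim.

Now use the losses $l_{1,m}=\frac12\mp\epsilon w_m/p_m$ with $\epsilon$ small. They give $r_{1,m}=\pm\epsilon w_m/p_m$ and $v_1=\epsilon^2I(s)$. By property 5, for small $h>0$,
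$$G\big(q_{s\pm h},V+\epsilon^2I(s)\big)\ge\ip{p\pm hw}{x+r_1}=G(p,V)\pm h\ip wx+h\epsilon I(s).$$
Adding the two inequalities, we get
\begin{align}
G\big(q_{s+h},V+\epsilon^2I(s)\big)+G\big(q_{s-h},V+\epsilon^2I(s)\big)\ge2G(q_s,V)+2h\epsilon I(s).\label{eq:round}
\end{align}

\emph{Step 3: the limit.} For $0<\theta<1$ and $v\ge0$, concavity in $V$ gives
$$G(q_s,n^2+v)\le nH_n(q_s)+\frac vn\cdot\frac{H_n(q_s)-\theta H_{\theta n}(q_s)}{1-\theta^2}.$$
As $n\to\infty$, the last fraction tends to $H(q_s)/(1+\theta)$ uniformly in $s$. Choose $\theta$ so close to $1$ that this limit is at most $H(q_s)/2+\delta/4$ on the segment. Then, for all large $n$, all $s\in[0,1]$ and all $v\ge0$,
$$G(q_s,n^2+v)\le nH_n(q_s)+\frac{v\,\phi(s)}{2n}.$$
Fix such an $n$ and $s\in(0,1)$. We insert this bound in \eqref{eq:round} with $V=n^2$ and $\epsilon=nh/\phi(s)$. For all small $h$, we obtain
$$\frac{H_n(q_{s+h})+H_n(q_{s-h})-2H_n(q_s)}{h^2}\ge I(s)\Big(\frac2{\phi(s)}-\frac{\phi(s+h)+\phi(s-h)}{2\phi(s)^2}\Big).$$
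The right side tends to $I(s)/\phi(s)$ as $h\to0$.

Let $J''=I/\phi$ on $(0,1)$. The continuous function $H_n(q_s)-J(s)$ has a nonnegative lower symmetric second derivative everywhere, so it is convex by Schwarz's criterion. (After adding any positive multiple of $s^2$, its difference from a chord cannot have an interior maximum.) Letting $n\to\infty$ shows that $\phi-J$ is convex, which is \eqref{eq:converse}.

\section{Proof of Lemma \ref{lem:cN}}\label{app:cN}
Write $g=g_\gamma$, $c=g(1)$ and $x=\gamma/c$. Integrating \eqref{eq:ode} twice gives
\begin{align}
c-\gamma=\int_{1/N}^1\frac{d\tau}{\tau g(\tau)}.\label{eq:integral}
\end{align}
Let $\mathcal L(a,b)=(a-b)/\log(a/b)=\int_0^1a^sb^{1-s}ds$ be the logarithmic mean, which is homogeneous and increasing in both arguments. Bounding the convex function $g$ by its chord, we get
$$c-\gamma\ge\int_0^1\frac{(1-1/N)\,ds}{\big((1-s)/N+s\big)\big((1-s)\gamma+sc\big)}=\frac{1-1/N}{\mathcal L(\gamma,c/N)}.$$
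In particular, $c\to\infty$ as $\gamma\to0$. Also, $c\ge\gamma$, and $c$ is continuous in $\gamma$ by \eqref{eq:integral}, continuous dependence on initial values and dominated convergence. So, the minimum is attained. The last display also gives
\begin{align}
1-1/N\le c^2(1-x)\mathcal L(x,1/N)\le c^2\mathcal L\big(x(1-x),1/N\big).\label{eq:logmean}
\end{align}
For $N>4$, the right side is at most $c^2\mathcal L(1/4,1/N)=c^2(1-4/N)/(4\log(N/4))$. Hence, $c^2\ge4\log(N/4)$, which is trivial for $N\le4$. Lemma \ref{lem:F} with $\gamma^2=\log N$ gives $c_N^2<4\log N$.

Now let $N\to\infty$, first with $\gamma=\gamma_N$. For fixed $\theta>0$, we have $\mathcal L(\theta,1/N)\sim\theta/\log N$. Thus, \eqref{eq:logmean} and $c_N^2<4\log N$ force $x(1-x)\to1/4$, i.e., $x\to1/2$. Since $(1-x)(x-1/N)\le(1-1/N)/4$, the first inequality in \eqref{eq:logmean} gives
$$c_N^2\ge4\log(xN)=4\log(N/2)+o(1).$$
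Moreover, $\gamma_N^2=x^2c_N^2\sim\log N$.

For the matching upper bound, take $\gamma^2=\log N$ and fix $0<\epsilon<\tau<1$. For large $N$, we have $k(\epsilon)\le\epsilon\log N$, so $g(\epsilon)\le(1+\epsilon)\gamma$. By Lemma \ref{lem:F},
$$g'(\epsilon)\ge\frac{k'(\epsilon)}{g(\epsilon)}\ge(1-o(1))\frac\gamma{1+\epsilon}.$$
Convexity gives $g(\tau)\ge\gamma+(\tau-\epsilon)g'(\epsilon)$. As $\epsilon$ is arbitrary, $\liminf g(\tau)/\gamma\ge1+\tau$. By \eqref{eq:integral} and Fatou's lemma,
$$\gamma(c-\gamma)=\log N-\int_{1/N}^1\Big(1-\frac\gamma{g(\tau)}\Big)\frac{d\tau}\tau\le\log N-\int_0^1\frac{d\tau}{1+\tau}+o(1).$$
Thus, $c_N\le2\gamma-(\log2-o(1))/\gamma$, and squaring finishes the proof.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Define
$$f_t(u)=R_t(u)-B_t\Gamma(u)-\mu D_t\KL(u\|\pi),\qquad\Phi_t=\max_uf_t(u).$$
The theorem states that $\Phi_T\le D_T$. Since $\Phi_0=0$, it suffices to show $\Phi_t\le\Phi_{t-1}+D_t-D_{t-1}$. If $D_{t-1}=0$, then $R_{t-1}=0$ and $\Phi_{t-1}=0$, and the claim is immediate.

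Otherwise, write $B=B_{t-1}$, $D=D_{t-1}$ and $q=q_t$. Fix $u$, and put
$$z^2=\KL(u\|q),\qquad a=\Gamma(u),\qquad b=\max\{\Gamma(u),\Gamma(q)\}.$$
The equations in Algorithm \ref{alg:exact} say that all coordinates of $\nabla f_{t-1}(q)$ are equal. The Bregman divergence of $\KL(\cdot\|\pi)$ between $u$ and $q$ is $z^2$. Hence, \eqref{eq:breg} gives
$$f_{t-1}(u)\le f_{t-1}(q)-Bz^2/b-\mu Dz^2.$$
In particular, $q$ is the unique maximizer of $f_{t-1}$, so $q$ and its temperature are uniquely determined. Write $\E_u\bar r$ for the mean of $\bar r_{t,\lambda_t(1)}$ under $u$. By Lemma \ref{lem:clip},
\begin{align}
f_t(u)\le\Phi_{t-1}+(D_t-D)+\E_u\bar r-\Big(\frac{Bz^2}b+(B_t-B)a\Big)-\mu Dz^2.\label{eq:step}
\end{align}

Under $q$, the variable $\bar r_{t,\lambda_t(1)}$ has mean zero and variance $\bar v_t$. For $\theta>0$ and $\beta=\theta+D/3$, the variational formula for the relative entropy and \eqref{eq:exp} give
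$$\E_u\bar r\le\beta z^2+\beta\log\E_qe^{\bar r/\beta}\le\beta z^2+\frac{\bar v_t}{2\theta}.$$
Taking the infimum over $\theta$, we get
\begin{align}
\E_u\bar r\le z\sqrt{2\bar v_t}+Dz^2/3.\label{eq:transport}
\end{align}

On the other hand, Lemma \ref{lem:clip} gives $2B(B_t-B)\ge\bar v_t$ and $\sqrt{2\bar v_t}\le D$. From $a\ge\gamma$ and \eqref{eq:lip}, we have
$$\sqrt{a/b}\ge1-\frac{b-a}{2a}\ge1-\frac{2+\log N}{2\gamma^2}z=1-(\mu-1/3)z.$$
Therefore, by the inequality of arithmetic and geometric means,
\begin{align}
\frac{Bz^2}b+(B_t-B)a\ge z\sqrt{2\bar v_t}\sqrt{a/b}\ge z\sqrt{2\bar v_t}-(\mu-1/3)Dz^2.\label{eq:amgm}
\end{align}
Substituting \eqref{eq:transport} and \eqref{eq:amgm} in \eqref{eq:step} leaves $f_t(u)\le\Phi_{t-1}+D_t-D$, as required.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The constant function $c$ is attainable, since $R_T(u)$ is linear in $u$. The function $H$ of Lemma \ref{lem:converse} is convex and permutation invariant, so it is smallest at the uniform distribution. Consider the segment from the uniform distribution to the first expert, and parametrize it by the first coordinate $\tau\in[1/N,1]$. In this parameter, the Fisher information is $1/\tau+1/(1-\tau)=k''(\tau)$.

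Fix $\delta>0$. On this segment, $\phi=H+\delta$ is continuous, convex and nondecreasing, with $\delta\le\phi\le c+\delta$. By \eqref{eq:converse}, $\phi'(\tau)\ge\int_{1/N}^\tau k''/\phi$. Integrating from $\tau$ to $1$, we get $\phi\le A\phi$, where
$$(Af)(\tau)=c+\delta-\int_\tau^1\int_{1/N}^y\frac{k''(\xi)}{f(\xi)}\,d\xi\,dy.$$
The operator $A$ preserves the pointwise order on functions $f\ge\delta$. On such functions, the integrand is dominated by $k''/\delta$, whose double integral is at most $(\log N)/\delta$. Hence, the iterates $A^j\phi$ increase to a limit $f\le c+\delta$, and $f=Af$ by dominated convergence.

It follows that $f$ is continuous and solves \eqref{eq:ode} with $\gamma=f(1/N)\ge\delta$, and that $f(1)=c+\delta$. Thus, $c+\delta=g_\gamma(1)\ge c_N$. We finish by letting $\delta\to0$.

\section{Proof of Theorem \ref{thm:profile}}\label{app:profile}
Let $\pi$ minimize the lower semicontinuous function $H$ of Lemma \ref{lem:converse}, and set $\gamma=H(\pi)+1\ge1$. Take $u$ such that $\pi+u$ has full support, and put $b=c(u)+1\ge\gamma$. On the segment from $\pi$ to $u$, the function $\phi=H+1$ is nondecreasing and at most $a(s)=\gamma+s(b-\gamma)$. Integrating \eqref{eq:converse} gives
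$$b-\gamma\ge\phi(1)-\phi(0)\ge\int_0^1\frac{(1-s)I(s)}{a(s)}\,ds.$$
Using both parts of \eqref{eq:fisher}, we obtain
$$\KL(u\|\pi)=\gamma\int_0^1\frac{(1-s)I(s)}{a(s)}\,ds+(b-\gamma)\int_0^1\frac{s(1-s)I(s)}{a(s)}\,ds\le\gamma(b-\gamma)+\log\frac b\gamma.$$
For uniform $u$, this shows that $\KL(u\|\pi)$ is finite. So, $\pi$ has full support, and the inequality holds for every $u$. Dividing by $\gamma\ge1$ gives $\gamma+\KL(u\|\pi)/\gamma\le b+\log b$, which is the claim.

\section{Proof of Theorem \ref{thm:recursive}}\label{app:recursive}
We may assume $D_T>0$. At any point of the algorithm, let $\Delta$ be the sum of the numbers $\delta$ used in the normalizations so far, and let
$$\Psi=\Delta+\sum_{\text{layers}}(\text{temperature})\times(\text{total weight of the layer}).$$
Initially, $\Psi=0$, since $\beta_0=0$.

\emph{Upper bound on $\Psi$.} We examine each operation.
\begin{enumerate}
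\item A normalization does not increase $\Psi$. The new value of $\Psi$ is a convex function of $\delta$, whose derivative is one minus the new total weight. So, the chosen $\delta$ minimizes it.
\item Before the loss update, the weights add up to $p_t$ on the experts, and $\ip{p_t}{\bar r_t}=0$. By \eqref{eq:exp} and Lemma \ref{lem:clip}, the update increases $\Psi$ by at most
$$\frac{\bar v_t}{2(\beta_{t-1}-D_{t-1}/3)}=\frac{\gamma\bar v_t}{2B_{t-1}}\le\gamma\big(\sqrt{V_t}-\sqrt{V_{t-1}}\big).$$
\item A new layer has $\beta_{t-1}<b\le\beta_t$ and total weight at most $1/2$, so it adds at most $b/2$. Each $b$ is created at most once, and the grid has ratio two. Hence, these contributions sum to at most $\beta_T$.
\item Replacing $w^0$ with $z^{\beta_t}$ and raising its temperature adds exactly $\beta_t-\beta_{t-1}$.
\item Deletions and transitions do not increase $\Psi$.
\end{enumerate}
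Thus, in round $T$,
\begin{align}
\Psi\le\gamma\sqrt{V_T}+2\beta_T.\label{eq:psi}
\end{align}

\emph{Lower bounds on the weights.} Fix $\Lambda_T$, and write $\bar R_t=\sum_{j\le t}\bar r_{j,\lambda_j(1)}$ and $U_t=U_t(\Lambda)$. We claim that, just before the transition in every round with $D_t>0$,
\begin{align}
w^0(\lambda_t)&\ge\Tau(\Lambda_t)\exp\Big(\frac{\bar R_t-\Delta}{\beta_t}\Big),\label{eq:w0}\\
w^b(\lambda_t)&\ge\frac12\Tau(\Lambda_t)\exp\Big(\frac1b\Big(\bar R_t-\Delta-\frac{U_t}{2(b-D_t)}\Big)\Big)\qquad\text{for }b\in\mathcal A_t.\label{eq:wb}
\end{align}
Normalizations preserve inequalities of this form. In the first such round, $\bar R_t=0$, and the layers are created from $\pi_t$ while $\Delta=0$. So, the claim follows from $\pi_t(\lambda_t)\ge\Tau(\Lambda_t)$.

In a later round, the preceding transition passes the fraction $\Tau(\lambda_t|\lambda_{t-1})$ of the weight of $\lambda_{t-1}$ to $\lambda_t$. The loss update then gives \eqref{eq:w0} with $\beta_{t-1}$ in place of $\beta_t$. It also gives \eqref{eq:wb} for the surviving layers, by \eqref{eq:log}, $|\bar r_{t,m}|\le|r_{t,m}|$ and $D_{t-1}\le D_t$. Finally, for $b\ge\beta_{t-1}$ and $\alpha=\beta_{t-1}/b$,
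$$z^b(\lambda_t)\ge w^0(\lambda_t)^\alpha\,\pi_t(\lambda_t)^{1-\alpha}\ge\Tau(\Lambda_t)\exp\Big(\frac{\bar R_t-\Delta}b\Big).$$
This proves the claim for the new layers and for the base layer.

\emph{Conclusion.} Since $y\ge1+\log y$, a layer $w$ with temperature $b$ satisfies $\Psi\ge\Delta+b(1+\log w(\lambda_T))$. Combining this with \eqref{eq:psi} and \eqref{eq:w0}, we get
\begin{align}
\bar R_T\le\gamma\sqrt{V_T}+(K+1)\beta_T.\label{eq:first}
\end{align}
Using \eqref{eq:wb} and $\log2\le1$ instead, we get for $b\in\mathcal A_T$
\begin{align}
\bar R_T\le\gamma\sqrt{V_T}+2\beta_T+bK+\frac{U_T}{2(b-D_T)}.\label{eq:second}
\end{align}
For $b>\max\{\beta_T,D_T\}$, \eqref{eq:second} follows from \eqref{eq:first}. Hence, it holds for every grid value $b=2^jd_*>D_T$. Given $\theta>0$, choose such a value in $[D_T+\theta,2(D_T+\theta))$. The last two terms of \eqref{eq:second} are then at most $2KD_T+2K\theta+U_T/(2\theta)$, whose infimum over $\theta$ is $2KD_T+2\sqrt{KU_T}$. Since $R_T(\Lambda)\le\bar R_T+D_T$ by Lemma \ref{lem:clip}, the theorem follows.

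\end{document}
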